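# A square-root law for the sample complexity of random interpolating deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume hypothesis states that a network drawn at random among those fitting the training data already generalizes well. In linear networks, width is known to hurt such random interpolators and depth to help them. The case of nonlinear networks that are both wide and deep has remained open. We determine the sample complexity, up to logarithmic factors, for ReLU networks with i.i.d. Gaussian weights, width $m$, and any depth between $\sqrt m$ and $m$. It is $\sqrt m$. Below this threshold, a random interpolator learns nothing on nearly orthogonal inputs, not even a halfspace. Above it, a random interpolator learns every ReLU teacher of polylogarithmic size and inverse margin. Our analysis conditions on one Gaussian vector per layer, which extends the decomposition of the finite-width prior into linear subnetworks from a single input to a whole dataset.

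## 1 Introduction

An overparameterized network can fit its training data in many ways, and most explanations of generalization ask which of them gradient descent selects. The *volume hypothesis* (Valle-Pérez et al., 2019; Chiang et al., 2023) proposes that little selection is needed. It is tested with *Guess and Check* (G&C), which draws weights from the prior until they fit the data.

Alexander et al. (2025) identify its validity for wide and deep networks as an open question. In matrix factorization, they prove that G&C fails at infinite width and, with linear activations, succeeds at infinite depth. One may therefore hope that enough depth also compensates for width in a ReLU network.

Deciding this is difficult because fitting $n$ labels can be exponentially unlikely in $n$. Limit theorems for the prior do not survive conditioning on such an event. We start instead from the finite-width analysis of Noci et al. (2021). They condition on the previous layer and on the active units, so that at one input the prior becomes a mixture of linear Gaussian networks with explicit moments. Different inputs have different active units, but deep representations cluster around a common direction. We condition on the pre-activations of that direction and follow the small remaining nonlinearity through all layers.

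**Contributions.** For width $m$ and depth $L$:

- We prove that for $\sqrt m\le L\le m$, G&C needs $\Omega(\sqrt m/\log^3m)$ samples to correlate with *any* target on incoherent inputs. Depth proportional to width does not remove the dependence on width.
- We prove that $\tilde O(m/L+\sqrt m)$ samples suffice for every small ReLU teacher with a margin, in any input dimension. The bounds match for $\sqrt m\le L\le m$.
- We prove that the prior forgets the geometry of its inputs, in a form that applies to exponentially rare events.

Section 3 introduces the model and the conditioning. Section 4 states the two bounds and reduces them to properties of the prior. Section 5 discusses their consequences. The remaining proofs are in the Appendix.

## 2 Related Work

Chiang et al. (2023) found experimentally that G&C can generalize as well as gradient descent. Peleg and Hein (2024) found that it does not benefit from width and deteriorates with depth.

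The closest positive theorem is due to Buzaglo et al. (2024), who show that G&C learns narrow teachers. For deep networks they assume quantized weights, and their bounds grow linearly with the student's width. The last stage of our construction borrows their idea of planting the teacher in the student. The closest negative theorem is that of Alexander et al. (2025), for odd activations at fixed depth and growing width. Hanin and Zlokapa (2023) solve Bayesian interpolation in deep linear networks. See also Madhow and Wang (2026) for recent work on generalization without gradient descent.

Exact single-input priors were derived by Noci et al. (2021) and by Zavatone-Veth and Pehlevan (2021). The underlying representation by random masks appears in Hanin and Nica (2020). The collapse of angles with depth is described by Hayou et al. (2019) at infinite width and by Jakub and Nica (2024) at finite width. These results concern typical draws from the prior. To handle rare events we adapt coupling by change of measure (Arnaudon et al., 2006).

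## 3 Background

### 3.1 Network and Guess and Check

Inputs are unit vectors $x\in\mathbb R^d$ and labels are $y\in\{\pm1\}$. With $\sigma(t)=\max(t,0)$, let
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\in\mathbb R^m\quad(1\le l\le L),\qquad \hat y(x)=\operatorname{sign}(W_{L+1}h_L),$$
where $\operatorname{sign}0=-1$. Under the prior $\Pi$, all weights are i.i.d. $\mathcal N(0,1)$. By homogeneity, every choice of layer variances, including He initialization, gives the same law of $\hat y$.

Given $n$ i.i.d. samples from a distribution $\mathcal D$, G&C returns a draw from $\Pi(\cdot\mid\mathrm{fit})$, where fit is the event that all samples are classified correctly.

Throughout, $c,C$ are positive absolute constants, $\asymp$ denotes equality up to such constants, and $m$ is large. We set
$$N=\lfloor\sqrt m/\log^3m\rfloor .$$

### 3.2 Conditioning on an Anchor

We construct unit vectors $a_l$, called *anchors*, and scales $\eta_l>0$. Write
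$$W_{l+1}=z_la_l^\top+G_l(I-a_la_l^\top),$$
with independent standard Gaussian vectors $z_l$ and matrices $G_l$. The first layer is covered by the convention $a_0=0$, $z_0=0$, $\eta_0=1$.

Drop the index $l$, mark the next layer by a prime, and let $g\sim\mathcal N(0,1)$. Define
$$A_j=\mathbb E_g\,\sigma(z_j+\eta g),\qquad \varphi_j(t)=\frac{\sigma(z_j+\eta t)-A_j}{\eta},\qquad \tau=\sum_j\mathbb E_g\,\varphi_j(g)^2,$$
$$a'=A/\|A\|,\qquad \eta'=\eta\sqrt\tau/\|A\|,\qquad P'=I-a'a'^\top .$$
Each $\varphi_j$ is 1-Lipschitz and satisfies $\mathbb E_g\varphi_j(g)=0$.

Suppose $h$ is a positive multiple of $a+\eta w$ with $w\perp a$. Initially this holds with $w=x$. Then $h'$ is a positive multiple of $A+\eta v$, where $v_j=\varphi_j((Gw)_j)$. Unless $h'=0$, it is therefore a positive multiple of $a'+\eta'w'$, where
$$w'=\frac{P'v}{\sqrt\tau\,(1+\eta'b)},\qquad b=\frac{\langle a',v\rangle}{\sqrt\tau}.\tag{1}$$

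The anchors and the functions $\varphi_j$ depend only on the sequence $(z_l)$. Given this sequence, unit $j$ is almost linear or almost zero unless $|z_j|\lesssim\eta$. With $\Phi$ the normal CDF, put
$$\nu_j=e^{-z_j^2/(16\eta^2)},\qquad \psi_j=\Phi(z_j/\eta),$$
$$\lambda=\frac{\|\psi\|^2}{\tau},\qquad \lambda^\circ=\frac1\tau\sum_j\frac{d}{ds}\mathbb E_g\,\varphi_j(\sqrt s\,g)^2\Big|_{s=1}.$$
The weight $\nu_j$ measures the nonlinearity of unit $j$. The factors $\lambda$ and $\lambda^\circ$ describe how a layer transmits small changes of correlation and of variance.

**Lemma 3.1.** *With probability at least $1-e^{-2N}$ over $(z_l)$, for all $0\le l\le\sqrt m$,*
$$\eta_l\asymp\prod_{i<l}\lambda_i\asymp\prod_{i<l}\lambda_i^\circ\asymp\frac1{l+1},\qquad \frac{\tau_l}{m}\asymp\lambda_l\asymp\lambda_l^\circ\asymp1,\qquad \sum_j\nu_{l,j}\le\frac{Cm}{l+1}.$$

The proof is in Appendix B.

## 4 Sample Complexity of Guess and Check

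### 4.1 Below the Threshold

Call a set of inputs *incoherent* if all pairwise inner products are at most $1/\log^2m$ in absolute value. Call $\mathcal D$ incoherent if two independent inputs violate this bound with probability at most $1/m$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Let $m\ge m_0(\varepsilon)$, $\sqrt m\le L\le m$ and $n\le\varepsilon^2N/200$. For every incoherent $\mathcal D$, with probability at least $1-n^2/m$ over the sample,*
$$\Pi\big(|\operatorname{Cov}_{\mathcal D}(y,\hat y)|>\varepsilon\ \big|\ \mathrm{fit}\big)\le e^{-\varepsilon^2N/200}.$$

For balanced labels, a covariance of at most $\varepsilon$ means a test error of at least $(1-\varepsilon)/2$.

The prior law of the predicted labels on a finite input set depends only on its Gram matrix $K$. Denote this law by $P_K$. The law $P_I$, corresponding to orthonormal inputs, is exchangeable. The following two results are proved in Appendix C.

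**Proposition 4.2 (the prior forgets its inputs).** *Let $L\ge\sqrt m$, and let $K$ be the Gram matrix of at most $N$ incoherent inputs. For every set $\mathcal E$ of label vectors,*
$$P_K(\mathcal E)\le e^{CN/\log^3m}P_I(\mathcal E)^{1/2}+e^{-N}.$$
*The same holds with $K$ and $I$ exchanged.*

**Lemma 4.3.** *If $L\le m$ and $n\le N$, then $P_I(\{\mathbf y\})\ge2^{-n}e^{-C\log^2m}$ for every $\mathbf y\in\{\pm1\}^n$.*

*Proof of Theorem 4.1.* Let $\mathcal H$ be the set of weights with $|\operatorname{Cov}_{\mathcal D}(y,\hat y)|>\varepsilon$. Fix weights in $\mathcal H$ and draw $N$ test samples. With probability at least $1/2$, they are incoherent and satisfy
$$\Big|\sum_i(y_i-\bar y)\hat y_i\Big|\ge\varepsilon N/2,$$
where $\bar y$ is their mean label. By Fubini's theorem, there is a fixed incoherent test set for which this event has prior probability at least $\Pi(\mathcal H)/2$.

Under $P_I$, the set of positive predictions is uniform given its size. Hoeffding's (1963) inequality for sampling without replacement bounds the probability of the event by $2e^{-\varepsilon^2N/32}$. Proposition 4.2 gives
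$$\Pi(\mathcal H)\le e^{-\varepsilon^2N/64+o(N)}.$$

The training inputs are incoherent with probability at least $1-n^2/m$. In that case Lemma 4.3 and the reverse inequality of Proposition 4.2 give $\Pi(\mathrm{fit})\ge4^{-n}e^{-o(N)}$. Dividing the two estimates proves the claim. ∎

### 4.2 Above the Threshold

A *teacher* is a network $f^*(x)=U_{D+1}\sigma(U_D\cdots\sigma(U_1x))$ with $D\ge1$ hidden layers of width $k$ and $\|U_i\|_{\rm op}\le1$. It has margin $\gamma\in(0,1]$ if $yf^*(x)\ge\gamma$ almost surely. Put
$$q=k+D+\log(m/\gamma),\qquad \mathcal C=\frac{Cq^7}{\gamma}\Big(\frac mL+\sqrt m\Big).$$

**Theorem 4.4.** *Suppose $\mathcal D$ has such a teacher, $m\ge Cq^8/\gamma^2$, $Cq^2\le L\le m$ and $n\le m$. For every $\beta\in(0,1)$, with probability at least $1-\beta$ over the sample and the draw of G&C, the test error is at most*
$$\frac{\mathcal C+\log(1/\beta)}{n}.$$

The main step is a lower bound on the volume of interpolating weights.

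**Proposition 4.5.** *Under the same conditions, every sample on which the teacher has margin $\gamma$ satisfies $\Pi(\mathrm{fit})\ge e^{-\mathcal C}$.*

*Proof of Theorem 4.4.* Weights with test error above $\varepsilon$ fit the sample with probability at most $e^{-\varepsilon n}$. By Proposition 4.5, their expected posterior mass is at most $e^{\mathcal C-\varepsilon n}$. ∎

We prove the proposition in Appendix D, in four stages. The first layers collapse the inputs towards the anchor. A slight change of covariance then amplifies the directions used by the teacher. The following layers act linearly on the sample. The final layers contain a planted copy of the teacher.

## 5 Analytic Insights into the Threshold

### 5.1 Easy and Hard Targets Have the Same Threshold

**Corollary 5.1.** *Let $x$ be uniform on $\{\pm d^{-1/2}\}^d$ with $d=\lceil\log^6m\rceil$, and let $\sqrt m\le L\le m$. Suppose the labels are balanced and have a teacher with $k,D,1/\gamma\le\log^Bm$ for a fixed $B$. There is $B'$ such that, in probability, the test error of G&C tends to*

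- *$1/2$ if $n\le\sqrt m/\log^4m$;*
- *$0$ if $\sqrt m\log^{B'}m\le n\le m$.*

*Proof.* The distribution is incoherent by Hoeffding's inequality. Apply Theorems 4.1 and 4.4. ∎

The corollary covers parity. It also covers $y=\operatorname{sign}x_1$, which the perceptron learns from polylogarithmically many samples.

### 5.2 The Origin of the Square Root

The following heuristic summarizes both proofs. After $l$ layers, linear functions of the input carry a fraction of order $1/l$ of the squared distance to the anchor (Lemma 3.1). Each layer also leaks a fraction $1/m$ of the remainder into any given direction. The accumulated noise-to-signal ratio is therefore $l^2/m$, so useful directions must be amplified before depth $\sqrt m$. Amplifying a direction by a constant factor within $l$ layers costs order $m/l$ in log-probability. The cheapest choice is $l\approx\sqrt m$, and later layers come too late to lower the cost.

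## 6 Discussion

For Gaussian ReLU networks with $\sqrt m\le L\le m$, random interpolation learns small teachers when the width is below about $n^2$, and fails on incoherent data when it is above. In this range, the volume hypothesis cannot explain generalization at widths far beyond $n^2$.

We have not optimized the dependence on the teacher or the logarithmic factors. For $L<\sqrt m$ we prove only an upper bound. Networks with biases, and depths beyond $m$, are not covered.

# Appendix

## A Probabilistic Tools

We use four standard inequalities. Here $p\ge2$, and $\psi_1,\psi_2$ denote the subexponential and subgaussian norms.

**(B) Bernstein.** If martingale differences have conditional $\psi_1$ norms at most $b_i$, then with probability at least $1-2e^{-p}$ all partial sums have absolute value at most $C\big(\sqrt{p\sum b_i^2}+p\max b_i\big)$.

**(P) Pisier (1986).** A locally Lipschitz function of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F\|\big\|_{L^p}$.

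**(A) Adamczak (2008, Theorem 4).** Let $Y_1,\dots,Y_m$ be independent centered Euclidean vectors. Suppose $\|Y_j\|$ has $\psi_1$ norm at most $R$, and $\mathbb E\langle v,Y_j\rangle^2\le r^2$ for all unit $v$. With probability at least $1-4e^{-p}$,
$$\Big\|\sum_jY_j\Big\|\le C\big(R\sqrt m+r\sqrt{mp}+Rp\log m\big).$$

**(E) Entropy.** If $Q(\mathcal E)\ge1/2$, then $\Pi(\mathcal E)\ge\frac14e^{-2\mathrm{KL}(Q\|\Pi)}$.

A $1/4$-net of the unit sphere in $\mathbb R^N$, of size at most $9^N$, determines Euclidean norms and symmetric operator norms within a factor 2. In inductions over layers, martingales are stopped when an induction hypothesis first fails.

**Lemma A.1.** *At each of $L$ steps, let $S_l$ be, given the past, an average of $m$ i.i.d. vectors in $\mathbb R^4$ with bounded $\psi_1$ norms. Let $F$ have uniformly bounded first and second derivatives within a fixed distance of the conditional means $\bar S_l$. For $2\le p\le cm$, with probability at least $1-CLe^{-p}$, all partial sums of $F(S_l)-F(\bar S_l)$ are $O(\sqrt{Lp/m}+Lp/m)$.*

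*Proof.* By (B), $\|S_l-\bar S_l\|\le C\sqrt{p/m}$ at every step. Each Taylor remainder is then $O(p/m)$. Apply (B) again to the linear terms. ∎

## B Proof of Lemma 3.1

The first step is deterministic. It gives $\eta_1=\sqrt{\pi-1}<2$, and $\tau_0/m,\lambda_0,\lambda_0^\circ$ are positive constants.

For a later step, suppose $\eta\le2$ and write $\rho=\cos\theta=(1+\eta^2)^{-1}$, so that $\theta\asymp\eta$. For standard Gaussians $X,Y$ with correlation $\rho$, Cho and Saul (2009) give
$$2\mathbb E\,\sigma(X)\sigma(Y)=\kappa(\rho):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \kappa'(\rho)=1-\frac\theta\pi .$$

The quantities $\|A\|^2,\tau,\lambda\tau,\lambda^\circ\tau$ are sums of $m$ i.i.d. terms with bounded $\psi_1$ norms. After multiplication by $2/m$, their means are
$$\frac{\kappa(\rho)}{\rho},\qquad\frac{1-\kappa(\rho)}{1-\rho},\qquad1-\frac\theta\pi,\qquad1-\frac{\sin\theta}\pi .$$
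For the last one, differentiate
$$2\eta^2\mathbb E\varphi_j(\sqrt s\,g)^2=1+\eta^2s-2R\kappa(1/R)+\mathrm{const},\qquad R^2=(1+\eta^2s)(1+\eta^2).$$

All four means are bounded below. The first is $1+O(\theta^3)$ and the second is $1-2\theta/(3\pi)+O(\theta^2)$. Evaluated at the means, each of $\log(\eta'/\eta)$, $\log\lambda$ and $\log\lambda^\circ$ therefore equals
$$-\theta/(3\pi)+O(\theta^2).\tag{2}$$
Since $\kappa(\rho)>\rho$, the first of these lies in $[-C\eta,-c\eta]$ for all $\eta\le2$.

By Lemma A.1 with $p=3N$, the accumulated errors in these three logarithms are $o(1)$ up to depth $\sqrt m+1$. Let $\tilde\eta_l=\eta_le^{o(1)}$ be $\eta_l$ with its accumulated error removed. This sequence decreases, which preserves $\eta_l\le2$. It also satisfies $1/\tilde\eta_{l+1}-1/\tilde\eta_l\asymp1$. Hence $\eta_l\asymp1/(l+1)$ and $\sum\theta_l^2=O(1)$, and (2) gives both product estimates.

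Finally, $\tau\asymp m$ by (B). Since $\mathbb E\nu_j\le C\eta$ and $m\eta\ge c\sqrt m\gg N$, Chernoff's inequality bounds $\sum_j\nu_j$. ∎

## C Proofs for the Lower Bound

In C.1–C.3, fix a sequence $(z_l)$ satisfying Lemma 3.1. Write
$$\ell=l+1,\qquad\delta=\frac1{\log m},\qquad\epsilon_0=\log^{-3/2}m,\qquad\chi_l=\frac\delta\ell+\ell^{-3/2}.$$
Note that $\sum_{l\le\sqrt m}\chi_l\le C$.

### C.1 One Layer

For at most $N$ inputs, let $K=I+E$ be the Gram matrix of their vectors $w$, and let $r$ be the diagonal of $E$. Let $\xi_1,\dots,\xi_m$ be i.i.d. $\mathcal N(0,K)$, and put $V_j=\varphi_j(\xi_j)$ entrywise. Equation (1) becomes
$$K'=J(S-bb^\top)J,\tag{3}$$
where
$$S=\frac1\tau\sum_jV_jV_j^\top,\qquad b=\frac1{\sqrt\tau}\sum_ja'_jV_j,\qquad J=\operatorname{diag}(1+\eta'b_i)^{-1}.$$

Let $\mathcal L_l$ multiply off-diagonal entries by $\lambda_l$ and diagonal entries by $\lambda_l^\circ$. Put $\mathcal P_l=\mathcal L_{l-1}\cdots\mathcal L_0$.

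**Conditional means.** Define $\Psi(u,r,r')=\tau^{-1}\sum_j\mathbb E\varphi_j(\xi)\varphi_j(\xi')$, where $\xi,\xi'$ are centered Gaussians with covariance $u$ and variances $1+r,1+r'$. Assume $|u|,|r|,|r'|\le1/4$. We have
$$|\varphi_j(t)-\mathbf 1_{z_j>0}\,t|\le(|t|-|z_j|/\eta)_++\mathbb E(|g|-|z_j|/\eta)_+.$$
This remainder has $L^4$ norm at most $C\nu_j$. Differentiating the Gaussian density and applying Cauchy–Schwarz shows that all second derivatives of $\Psi$ are $O(\sum_j\nu_j/\tau)=O(1/\ell)$.

Moreover, $\Psi(0,r,0)=\Psi(0,0,r')=0$ and $\partial_u\Psi(0,0,0)=\lambda$. Therefore
$$|\partial_u\Psi-\lambda|\le\frac C\ell(|u|+|r|+|r'|),\qquad|\partial_r\Psi|\le\frac C\ell(|u|+|r'|),\tag{4}$$
and symmetrically for $\partial_{r'}\Psi$.

The same argument shows that $\mathbb ES_{ii}$ equals 1 at $r_i=0$ and has derivative $\lambda^\circ+O(|r_i|/\ell)$. Likewise, $\mathbb EV_{ji}$ vanishes at $r_i=0$ and has derivative $O(\nu_j)$.

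**Norms.** For $N_0\in\{0,N\}$, let $B_l=1+N_0/\ell$ and
$$\|F\|_l=\max\Big\{\max_{i,k}|F_{ik}|,\ \ \|\operatorname{diag}F\|_2,\ \ B_l^{-1/2}\max_i\|Fe_i\|,\ \ B_l^{-1}\|F\|_{\rm op}\Big\}.$$
For $l\le\sqrt m$ we have $B_lN/m\le C\epsilon_0^2/\ell$ and $\sum_lB_l\le C\sqrt m$.

**Lemma C.1.** *Suppose $e:=\|E\|_l\le2\delta$, and put $M=S-\mathbb ES$. With probability at least $1-Ce^{-3N}$,*
$$\|b\|\le C(e+\epsilon_0)/\sqrt\ell,\qquad\|M\|_l\le C\epsilon_0,$$
*and $E'=\mathcal L_lE+M+R$ with $\|R\|_l\le C(e+\epsilon_0)\chi_l$.*

*Proof.* We have $\|K\|_{\rm op}\le2B_l$ and $\|\mathbb EV_j\|\le C\nu_je$. By (P), for every unit vector $v$,
$$\|V_{ji}\|_{\psi_2}\le C,\qquad\|\langle v,V_j\rangle\|_{\psi_2}\le C\sqrt{B_l},\qquad\Big\|\sum_iv_i(V_{ji}^2-\mathbb EV_{ji}^2)\Big\|_{\psi_1}\le C\sqrt{B_l}.\tag{5}$$
For the last bound, the gradient has norm at most $2\|K\|_{\rm op}^{1/2}(\sum_iv_i^2V_{ji}^2)^{1/2}$.

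Cauchy–Schwarz gives $\|\mathbb Eb\|\le Ce/\sqrt\ell$. By (5) and a net, $\|b-\mathbb Eb\|\le C\sqrt{B_lN/m}$. This proves the bound on $b$.

Up to a factor 2, $\|F\|_l$ is the maximum absolute value of $e^{CN}$ functionals of the forms
$$F_{ik},\qquad\sum_iv_iF_{ii},\qquad B_l^{-1/2}e_i^\top Fv,\qquad B_l^{-1}v^\top Fv.\tag{6}$$
Applied to $M$, each is a sum of $m$ independent centered terms with $\psi_1$ norms at most $C\sqrt{B_l}/m$. Thus (B) bounds $\|M\|_l$.

By (4), the entries of $\mathbb ES-I-\mathcal L_lE$ are bounded by
$$\frac C\ell\big(E_{ik}^2+|E_{ik}|(|r_i|+|r_k|)+|r_ir_k|\big).$$
This matrix has $\|\cdot\|_l$ norm at most $Ce^2/\ell$. For its operator norm, bound the first term by its row sums, which are at most $e^2B_l$. Bound the others by their Frobenius norms, which are at most $Ce^2\sqrt{B_l}$. The remaining three norms are immediate.

Finally, $\|bb^\top\|_l\le\|b\|^2$. Since $\|J-I\|_F\le C\|b\|/\ell$, conjugation by $J$ in (3) contributes at most $C\|b\|/\ell$. ∎

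### C.2 Stability

**Lemma C.2.** *If $\|E_0\|_0\le\epsilon_0$, then with probability at least $1-e^{-2N}$, we have $\|E_l\|_l\le\delta$ and $\|b_l\|\le C\delta/\sqrt\ell$ for all $l\le\sqrt m$.*

The hypothesis holds for incoherent inputs with $N_0=N$, and for orthonormal inputs with $N_0=0$.

*Proof.* As long as the bounds hold, Lemma C.1 gives
$$E_l=\mathcal P_lE_0+\sum_{i<l}\mathcal P_l\mathcal P_{i+1}^{-1}(M_i+R_i).$$
By Lemma 3.1, $\mathcal P_l\mathcal P_{i+1}^{-1}$ is a combination of the identity and the projection onto the diagonal, with coefficients of size at most $C(i+1)/\ell\le CB_l/B_i$. It is therefore bounded from $\|\cdot\|_i$ to $\|\cdot\|_l$.

Apply (B) and (5) to each functional in (6). The total contribution of the $M_i$ has norm at most
$$C\sqrt{N\textstyle\sum_iB_i/m}+CN\sqrt{B_0}/m\le C\epsilon_0.$$
Consequently,
$$\|E_l\|_l\le C\epsilon_0+C\sum_{i<l}\chi_i(\|E_i\|_i+\epsilon_0).$$
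Gronwall's inequality gives $\|E_l\|_l\le C\epsilon_0<\delta$, closing the induction. ∎

### C.3 Proof of Proposition 4.2

Run two copies $K_l,\tilde K_l$ of (3). One starts at $I$ and the other at the incoherent Gram matrix, in either order. Let
$$\Delta_l=K_l-\tilde K_l,\qquad l_1=\lfloor\sqrt m/2\rfloor,\qquad s_l=\min(1,\,2-l/l_1).$$
For $l<2l_1$, drive both copies with common standard Gaussian vectors $g_j$:
$$\xi_j=K^{1/2}g_j,\qquad\tilde\xi_j=\hat K^{1/2}g_j,\qquad\hat K=K-\hat\Delta,\qquad\hat\Delta=\frac{s_{l+1}}{s_l}\Delta.$$
Before layer $l_1$ we have $\hat K=\tilde K$, so both copies follow the prior. Afterwards, the second is steered towards the first. They coincide at layer $2l_1$.

**Claim.** With probability at least $1-Ce^{-2N}$, for all $l<2l_1$,
$$\|\Delta_l\|_F\le C_1Ns_l/\ell.\tag{7}$$

We argue by induction, using the norms with $N_0=N$. Both $K$ and $\hat K$ are within $2\delta$ of $I$ in $\|\cdot\|_l$. Before $l_1$ this is Lemma C.2. Afterwards it follows from Lemma C.2 for $K$ and from (7).

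At least one of the two matrices is $\succeq I/2$. Before $l_1$, use Lemma C.2 with $N_0=0$ for the copy started at $I$. Afterwards, use $B_l\le2$.

Put $u=\|\hat\Delta\|_F$. The matrix $Z=K^{1/2}-\hat K^{1/2}$ solves $K^{1/2}Z+Z\hat K^{1/2}=\hat\Delta$, so $\|Z\|_F\le\sqrt2\,u$. Hence $\|V_j-\tilde V_j\|$ has $\psi_2$ norm at most $Cu$.

*Noise.* Let $M=S-\tilde S-\mathbb E(S-\tilde S)$. For symmetric $F$ with $\|F\|_F=1$,
$$\langle F,V_jV_j^\top-\tilde V_j\tilde V_j^\top\rangle=(V_j-\tilde V_j)^\top F(V_j+\tilde V_j).$$
Diagonalizing $F$ and using (5) shows that $\|F(V_j+\tilde V_j)\|$ has $\psi_2$ norm at most $C\sqrt{B_l}$. The displayed variable thus has $\psi_1$ norm at most $Cu\sqrt{B_l}$. Also, $\|V_jV_j^\top-\tilde V_j\tilde V_j^\top\|_F$ has $\psi_1$ norm at most $Cu\sqrt N$. By (A) with $p=3N$,
$$\|M\|_F^2\le Cu^2B_lN/m\le Cu^2\chi_l.$$

*Mean.* Put $u_*=u+\sqrt{B_l}\min(u,1)$. Let $\bar E=|K-I|+|\hat K-I|$ entrywise, with diagonal $\bar r$. By (4), the entries of $\mathbb E(S-\tilde S)-\mathcal L_l\hat\Delta$ are bounded by
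$$\frac C\ell\Big(\delta|\hat\Delta_{ik}|+(\bar E_{ik}+\bar r_k)|\hat\Delta_{ii}|+(\bar E_{ik}+\bar r_i)|\hat\Delta_{kk}|\Big).$$
Since $\|\operatorname{diag}\hat\Delta\|_2\le\min(u,1)$, the Frobenius norm is at most $C\delta u_*/\ell$.

*Normalization.* The mean of $b-\tilde b$ has norm at most $Cu/\sqrt\ell$. By a net, its fluctuation is at most $Cu\sqrt{N/m}$. Lemma C.1 gives $\|b\|,\|\tilde b\|\le C\delta/\sqrt\ell$. Hence
$$\|b-\tilde b\|\le C\min(u,1)/\sqrt\ell,\qquad\|bb^\top-\tilde b\tilde b^\top\|_F\le C\delta u/\ell.$$
The rows of $H=S-bb^\top$ have norm at most $C\sqrt{B_l}$. Write
$$JHJ-\tilde J\tilde H\tilde J=(J-\tilde J)HJ+\tilde JH(J-\tilde J)+\tilde J(H-\tilde H)\tilde J.$$
This differs from $H-\tilde H$ by at most $C\ell^{-3/2}u_*$ in Frobenius norm.

*Accumulation.* We have shown that
$$\Delta'=\mathcal L_l\hat\Delta+M+R,\qquad\|R\|_F\le C\chi_lu_*.$$
Since $\min(u,1)\le\sqrt u$, we have $u_*\le C(u+N/\ell)$. For $l\ge l_1$ we simply have $u_*\le Cu$.

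Set $X_l=\mathcal P_l^{-1}\Delta_l/(Ns_l)$. For $l+1<2l_1$, we obtain $X_{l+1}=X_l+M^*+R^*$, with
$$\|M^*\|_F^2\le C\chi_l\|X_l\|_F^2,\qquad\|R^*\|_F\le C\chi_l(1+\|X_l\|_F).$$
It follows that
$$\log\frac{1+\|X_{l+1}\|_F^2}{1+\|X_l\|_F^2}\le C\chi_l+\frac{2\langle X_l,M^*\rangle}{1+\|X_l\|_F^2}.$$
The last term is a sum of $m$ conditionally independent centered variables with $\psi_1$ norms at most $C\sqrt{B_l}/m$. By (B), its sum over layers stays below $C\epsilon_0$. Since $\|X_0\|_F\le1$, we get $\|X_l\|_F\le C$, with a constant independent of $C_1$. This proves (7).

**Change of measure.** Stop steering permanently if (7) or $\|K_l-I\|_l\le\delta$ fails. At every steered layer,
$$\tilde K,\hat K\succeq I/2,\qquad\|\hat K-\tilde K\|_F=\frac{\|\Delta\|_F}{l_1s_l}\le\frac{CN}{l_1^2}.$$
Record the vectors $g_j$ before layer $l_1$ and the vectors $\tilde\xi_j$ afterwards. While steering is active, this record determines both copies. The steering is therefore predictable.

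If $1+t_i$ are the eigenvalues of $\tilde K^{-1}\hat K$, the likelihood ratio of one layer has conditional second moment
$$\prod_i(1-t_i^2)^{-m/2}\le\exp(CmN^2/l_1^4)$$
under the unsteered law. The full likelihood ratio thus has second moment at most
$$\exp(CmN^2/l_1^3)\le\exp(CN/\log^3m).$$

When the copies meet at layer $2l_1\le L$, their representations have the same Gram matrix $\mathbf 1\mathbf 1^\top+\eta^2K$, up to positive rescaling of each input. Their final labels can then be coupled to agree. Cauchy–Schwarz, followed by averaging over $(z_l)$, proves the proposition. All failure probabilities sum to at most $e^{-N}$. ∎

### C.4 Proof of Lemma 4.3

We first show that representations remain separated. Let two of them have unit directions $u,\tilde u$ at angle $\theta\in(0,\pi/2]$, with $\rho=\cos\theta$. Put
$$h=\sqrt{2/m}\,\sigma(Wu),\qquad\tilde h=\sqrt{2/m}\,\sigma(W\tilde u),\qquad v=\frac{h-\tilde h}{\|u-\tilde u\|}.$$
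The next angle satisfies
$$\frac{\sin^2\theta'}{\|u-\tilde u\|^2}=\frac{\|h\|^2\|v\|^2-\langle h,v\rangle^2}{\|h\|^2\|\tilde h\|^2}.$$
The right side is a function of four averages with bounded $\psi_1$ terms. At their means it equals $(1-\kappa(\rho)^2)/(2-2\rho)\ge1/4$.

Convexity of $\kappa$ and $\kappa(\rho)\ge\rho$ give $1-\kappa(\rho)^2\ge(1-\theta/\pi)\sin^2\theta$. Lemma A.1 with $p=\log^2m$ therefore gives
$$\log\sin^2\theta_{l+1}\ge\log\sin^2\theta_l-C\theta_l+\mathrm{err}_l,$$
where all partial sums of the errors are $O(\log^2m)$. Sum from the last layer at which $\sin\theta_l\ge1/m$. With probability $1-o(1)$, every pair has
$$\sin\theta_L\ge\theta_*:=e^{-C\log^2m}.$$

Let $e=\mathbf 1/\sqrt m$. Each $h_L(x_i)$ is the ReLU of an isotropic Gaussian vector, so with probability $1-o(1)$ all vectors $v_i=h_L(x_i)/\langle h_L(x_i),e\rangle$ have norm at most 2. Their differences are orthogonal to $e$ and have norm at least $\theta_*$.

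Write the output weights as $te+g_\perp$. With probability at least $1/2$, the numbers $\langle g_\perp,v_i\rangle$ lie in $[-\log m,\log m]$ and are $\theta_*/(2n^2)$-separated. Integrating over the independent Gaussian $t$, every possible number of positive labels has probability at least $e^{-C\log^2m}$. Exchangeability completes the proof. ∎

## D Proof of Proposition 4.5

Choose a large integer $C_0$, then a small constant $c_0$, and set
$$s=\lceil C_0q^2\rceil,\qquad t=\Big\lfloor c_0\min\Big(\frac Ls,\frac{\gamma\sqrt m}{s^2}\Big)\Big\rfloor,\qquad l_0=C_0t,\qquad\zeta=\sqrt{q/m}.$$
The hypotheses ensure that $t\ge1$, $l_0+st\le\min(L-D,\sqrt m)$, and $st\zeta$ is small. We construct a measure $Q$ on the first $L-D$ layers that differs from $\Pi$ only in the second stage.

### D.1 Collapse

Draw $l_0$ layers from the prior. Let the columns of $T_0$ be an orthonormal basis of the row space of $U_1$, and update
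$$T'=P'\operatorname{diag}(\psi)GT/\|\psi\|.$$
The matrix $\operatorname{diag}(\psi)P'\operatorname{diag}(\psi)/\|\psi\|^2$ has trace $1-O(1/m)$ and operator norm $O(1/m)$. By (B) and a net, each step changes the singular values of $T$ by factors $1+O(\zeta)$, except with probability $m^{-4}$. They remain in $[1/2,2]$ throughout this stage and the next.

Fix a sample input $x$. Given $z$ and the past, Gaussian integration by parts gives
$$\frac{T'^\top v}{\sqrt\tau}=\mu T^\top w+\Xi,\qquad\mathbb E\,\Xi=0,$$
where
$$\mu=\frac{\sum_j\psi_j(1-a_j'^2)\,\Phi\big(z_j/(\eta\|w\|)\big)}{\|\psi\|\sqrt\tau}.$$
For a column $u$ of $T$, the gradient in $G$ of $\langle Gu,\operatorname{diag}(\psi)P'v\rangle$ has norm at most $\|u\|\|v\|+\|Gu\|\|w\|$. By (P), each coordinate of $\Xi$ has $\psi_1$ norm at most $C/\sqrt m$ when $\|w\|\le2$.

Define $\alpha_0=1$ and $\alpha'=\alpha\mu/(1+\eta'b)$. Equation (1) shows that
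$$\frac{T'^\top w'}{\alpha'}=\frac{T^\top w}{\alpha}+\frac{\Xi}{\mu\alpha}.\tag{8}$$
Thus $T^\top w/\alpha$ is a martingale starting at $T_0^\top x$.

Lemma C.2, for one input and $N_0=0$, gives $|\|w\|^2-1|\le\delta$ and $|b|\le C\delta/\sqrt\ell$. In particular,
$$\big|\Phi\big(z_j/(\eta\|w\|)\big)-\psi_j\big|\le C\delta\nu_j.$$
Hence $\mu=\sqrt\lambda\,(1+O(\delta/\ell+1/m))$, and Lemma 3.1 yields $\alpha_l\asymp\ell^{-1/2}$.

### D.2 Amplification

For the next $st$ layers, let $Q$ draw
$$W=\big(za^\top+G(I-aa^\top)\big)\Gamma.$$
The matrix $\Gamma$ multiplies $a$ by $e^{2/t}$, multiplies $\operatorname{col}T$ by $e^{1/t}$, and fixes their orthogonal complement. It is determined by the earlier weights. Each layer contributes at most $Cmk/t^2$ to the relative entropy, so
$$\mathrm{KL}(Q\|\Pi)\le Cmks/t.\tag{9}$$

Let $w^\perp$ be the component of $w$ orthogonal to $\operatorname{col}T$. Up to positive scaling, $\Gamma$ multiplies $\eta$ and $w^\perp$ by $e^{-1/t}$ and preserves $T^\top w$.

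After this operation, use the same updates as before, but with
$$A=\sigma(z),\qquad\psi_j=\mathbf 1_{z_j>0},\qquad\tau=\|\psi\|^2.$$
Equations (1) and (8) remain valid. While $\|w\|\le2$, the following hold for each input and layer, except with probability $Cm^{-4}$:
$$\tau,\ \|A\|^2=\frac m2(1+O(\zeta)),\qquad\mu=1-O(\eta+\zeta),\qquad\|v\|\le\sqrt\tau\,\|w\|(1+C\zeta),$$
$$\|\operatorname{diag}(\psi)Gw^\perp\|\le\sqrt\tau\,\|w^\perp\|(1+C\zeta),\qquad\|v-\operatorname{diag}(\psi)Gw\|^2\le Cm^5\eta.$$
All but the last follow from (B), using $\mathbb Ev_j^2\le\|w\|^2/2$ by sign symmetry. The last follows from Markov's inequality. Indeed, its $j$th summand is at most $(Gw)_j^2$, and vanishes unless $|z_j|\le\eta|(Gw)_j|$.

After $i$ steps, $\eta\asymp e^{-i/t}/l_0$. The sum of these scales is at most $C/C_0$. Since $|b|\le2\|w\|$, the bound $\|w\|\le2$ persists, and $\alpha\asymp l_0^{-1/2}$.

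The map $P'\operatorname{diag}(\psi)G$ sends $\operatorname{col}T$ into $\operatorname{col}T'$. A full step, including $\Gamma$, therefore satisfies
$$\|w'^\perp\|\le(1+C\zeta+C\eta)\big(e^{-1/t}\|w^\perp\|+Cm^2\sqrt\eta\big).$$
By (B), the total displacement in (8) over both stages is at most
$$C\sqrt{kl_0st/m}\,\log m\le\gamma/4.$$
With $Q$-probability $1-o(1)$, all $n\le m$ inputs thus finish this stage with
$$\Big\|\frac{T^\top w}{\alpha}-T_0^\top x\Big\|\le\frac\gamma4,\qquad\|w^\perp\|\le m^4e^{-s/2},\qquad\eta\asymp\frac{e^{-s}}{l_0}.\tag{10}$$

### D.3 Linear Propagation

Draw the remaining layers up to $L-D$ from the prior, scaled by $\sqrt{2/m}$ for convenience. Propagate $a$ through them as an input. Let $M$ be a partial product of their matrices, keeping only the units active for $a$. Let $Y=[a,T]$, which has $r\le k+1$ columns.

We use the determinant version of the active-subnetwork decomposition. At each layer, the number of active units is $Z\sim\mathrm{Bin}(m,1/2)$. Outer products do not change when a row changes sign. Given $Z\ge r$, the layer therefore multiplies $\det(Y^\top M^\top MY)$ by a product of independent factors $(2/m)\chi^2_{Z-i}$, for $0\le i<r$.

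The inverse moment of this product, restricted to $Z\ge m/4$, is
$$\mathbb E\Big[\mathbf 1_{Z\ge m/4}\prod_{i<r}\frac{m/2}{Z-i-2}\Big]\le e^{Cr^2/m}.$$
To see this, put $u=1-2(Z-r-1)/m$, use $(1-u)^{-r}\le e^{ru+Cru^2}$, and apply the subgaussian bound for $Z$. Sign symmetry also gives $\mathbb E\|M\|_F^2\le m$.

There are at most $m$ layers. By Markov's inequality and a union bound, with probability $1-o(1)$ every partial product satisfies
$$\|M\|_{\rm op}\le m^2,\qquad\sigma_{\min}(MY)\ge e^{-Cq^2}.$$
With the same probability, all unscaled matrices have norm at most $m$, and all coordinates of $WMa$ have absolute value at least $m^{-4}\|Ma\|$.

Since $\|\eta w\|\le Ce^{-s}$, every sample input has the same active units as $a$. Its representation at layer $L-D$ is a positive multiple of $M(a+\eta w)$, where $M$ is now the full product.

Let $\mathcal V_0=\operatorname{col}(MY)$. Define a matrix $R$ vanishing on $\mathcal V_0^\perp$ by
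$$RMa=0,\qquad RMu=U_1T_0T^\top u\quad(u\in\operatorname{col}T).$$
Choose $\Lambda=e^{Cq^2}\ge\max(\|R\|_{\rm op},1/\|Ma\|)$, and put $R_1=R/\Lambda$ and $\omega=e^{-s/4}$. For each sample input, rescale its representation and anchor as
$$h^{(0)}=\frac{\Lambda M(a+\eta w)}{\eta\alpha},\qquad a^{(0)}=\frac{\Lambda Ma}{\eta\alpha}.$$
The direction of $a^{(0)}$ is common to all inputs. For $C_0$ large, (10) gives
$$\begin{gathered}\|R_1h^{(0)}-U_1x\|\le\gamma/2,\qquad\operatorname{dist}(h^{(0)},\mathcal V_0)\le\omega,\\ \|h^{(0)}-a^{(0)}\|\le\omega^{-1},\qquad\omega^{-2}\le\|a^{(0)}\|\le\omega^{-8}.\end{gathered}\tag{11}$$
By (E) and (9), these properties hold simultaneously with $\Pi$-probability at least $e^{-Cmks/t}$.

### D.4 Planting the Teacher

Condition on (11). In each of the last $D$ hidden layers, call the first $k$ rows *planted* and the others *free*. The output layer consists of one planted row. For $i\ge2$, let $R_i$ apply $U_i$ to the first $k$ coordinates.

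In the $i$th of these layers, we require that:

1. on $\mathcal V_{i-1}$, the planted rows are within $\omega^9$ of $R_i$ in operator norm;
2. the whole matrix has operator norm at most $m$;
3. each free row has inner product at least $m^{-2}\|a^{(i-1)}\|$ in absolute value with $a^{(i-1)}$.

Let $F_i$ be the matrix of free rows, masked by their activity on $a^{(i-1)}$. Define
$$a^{(i)}=(0,F_ia^{(i-1)}),\qquad\mathcal V_i=\mathbb R^k\oplus F_i\mathcal V_{i-1}.$$
Then $\dim\mathcal V_i\le(i+1)k+1$, and $R_{i+1}$ vanishes on $\mathcal V_i^\perp$.

The first requirement holds if $O(k^2D)$ Gaussian coordinates lie in prescribed intervals of length $e^{-Cs}$ inside $[-2,2]$. Given this, the other two hold with probability at least $1/2$. All requirements together have probability at least $e^{-Ck^2D^2s}$.

Let $h^{(i)}$ be the image of $h^{(0)}$ after $i$ layers. Inductively,
$$\|a^{(i)}\|\ge m^{-2i}\omega^{-2},\qquad\|h^{(i)}-a^{(i)}\|\le(2m)^i\omega^{-1},$$
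$$\operatorname{dist}(h^{(i)},\mathcal V_i)\le m^i\omega,\qquad\|h^{(i)}\|\le2m^i\omega^{-8}.$$
Indeed, $\omega\le m^{-5D}$, so the first two bounds force every free unit to have the anchor's activity. The free output is therefore $F_ih^{(i-1)}$. The planted pre-activations differ from $R_ih^{(i-1)}$ by at most
$$\omega^9\|h^{(i-1)}\|+m\operatorname{dist}(h^{(i-1)},\mathcal V_{i-1})\le3m^i\omega.$$
These errors sum to at most $\gamma/4$. The teacher's layers are 1-Lipschitz, so by (11) the planted units stay within $3\gamma/4$ of the teacher's units. In particular, their norm is at most 2, which closes the induction.

The rescaled output is within $3\gamma/4$ of $f^*(x)$ on every sample input, so it has the correct sign. We conclude that
$$-\log\Pi(\mathrm{fit})\le\frac{Cmks}{t}+Ck^2D^2s\le\frac{Cq^7}{\gamma}\Big(\frac mL+\sqrt m\Big).\qquad∎$$
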